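# Spatial Lag Models with Time-lagged Effects and Unknown Error Correlation: Minimax Estimation without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when contemporaneous and time-lagged spatial effects can be separated from correlated errors if no instrument is available. Each spatial weight matrix is a linear combination of specified candidates. The errors are stationary, well conditioned and weakly dependent in time. Their covariances follow no model, and their decay with distance is restricted only by a known envelope that falls at most polynomially or is identically zero. We determine the minimax risk up to constants, for any locations of the $N$ units, when the number of periods $T$ exceeds a multiple of $\log N$. The candidates for the time-lagged effects need no symmetry. Those for the contemporaneous effect must be symmetric, and must either commute or consist mostly of long ties. For a single weight matrix that is symmetric after a bounded rescaling of the units, a constant number of periods suffices and the risk has a closed form. Uniformly consistent estimation is then possible exactly when, at some distance, the tail of the weight matrix dominates both the error envelope and $T^{-1/2}$. Explicit rates are given for inverse distance weights.

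**Key words:** Spatial econometrics; Correlated effects; Spatial dynamic effect; Quadratic moments; Minimax rate; Off-diagonal decay.

**JEL classification:** C14; C31; C33.

## 1 Introduction

Outcomes of nearby units may move together because the units affect each other, or because they receive correlated shocks. Separating the two is the problem of correlated effects in Manski (1993), and it is central to the criticism of spatial econometrics in Gibbons and Overman (2012). Time lags do not remove the difficulty, since lagged outcomes are endogenous when errors are serially correlated.

Lam and Qian (manuscript) propose a model with one contemporaneous and $p$ time-lagged spatial effects. Each weight matrix is a linear combination of specified ones, such as those with entries $1/d$, $1/d^2$ and $1/d^3$ for a distance $d$. The errors may be correlated in space and time. The price is a set of instrument-like variables independent of the errors. Related work on such combinations includes Lam and Souza (2020) and Cen, Chen and Lam (2024). Nonparametric error dependence is also allowed by Conley (1999) and Kelejian and Prucha (2007), again given valid instruments. Recently, Gupta, Qu and Zhang (2026) estimate unknown distance functions in both the outcome and the error equation, using exogenous regressors and independent underlying shocks.

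Methods that avoid external instruments restrict the errors instead. Likelihood and quadratic moment methods use uncorrelated shocks, possibly after a parametric transformation (Lee, 2004; Lin and Lee, 2010; Kuersteiner and Prucha, 2020). Graham (2008) and Rose (2017) use variance restrictions within groups or networks, and are closest in spirit to this paper. The Yule–Walker method of Dou, Parrella and Yao (2016) permits spatial correlation but needs serially uncorrelated errors.

Our starting point is a contrast inside Lam and Qian's procedure. Their weights decay slowly with distance, while their standard errors treat the error covariances as banded. If interaction reaches farther than error correlation, can this fact replace the instruments?

We show that it can, and we find how much information it carries. Let $X^{>R}$ keep the entries of a matrix $X$ that join units more than $R$ apart, and let $\psi(R)$ bound the Frobenius norm of this part of the error autocovariances. Take one weight matrix $W$ that is symmetric after a bounded diagonal rescaling. Under the conditions of Theorem 4, the minimax risk for its $p+1$ coefficients is of exact order

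$$
\min\Big\{1,\ \inf_{R>0}\frac{\psi(R)+T^{-1/2}}{\|W^{>R}\|_F}\Big\}. \tag{1.1}
$$

This holds for every such matrix, every set of locations and every $T$ above a constant. For several candidates satisfying Assumption M2, Theorems 2 and 3 give the minimax risk of every linear function of the coefficients, through one distance computed from the design. To our knowledge, no earlier result gives matching bounds for a spatial lag model with nonparametric spatial and serial error correlation and no instruments.

The main step is Theorem 1. It shows that a change in the error covariance cannot hide the long-range part of a change in the coefficients. Several tools are borrowed:

- Off-diagonal decay is known to survive inversion (Jaffard, 1990) and factorization (Krishtal, Strohmer and Wertz, 2015). We prove the linear bounds that we need, using Brandenburg's doubling trick as presented in Gröchenig and Klotz (2013).
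- Symmetry was used to identify spatial weights by Bhattacharjee and Jensen-Butler (2013). Here it enters through the matrix geometric mean (Bhatia, 2007).
- The estimator is assembled from tests, following Le Cam (1973) and Birgé (2006). Its risk is a modulus of continuity, as in Donoho and Liu (1991).

The use of slow decay against a short-range nuisance parallels semiparametric long memory estimation (Giraitis, Robinson and Samarov, 1997).

Section 2 describes the model and the estimator. Section 3 contains the assumptions and the general theory, and Section 4 evaluates the rates. Section 5 lists what is not covered. Proofs are in the Appendix.

## 2 Methodology

### 2.1 The model

We observe $y_{1-p},\dots,y_T\in\mathbb R^N$, with $N\ge2$, from the stationary solution of

$$
y_t=\mu+\sum_{j=0}^pW_j(\delta)y_{t-j}+\epsilon_t,\qquad W_j(\delta)=\sum_{k=1}^M\delta_{jk}V_k. \tag{2.1}
$$

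The candidates $V_1,\dots,V_M$ are known real matrices, and the fixed effects $\mu\in\mathbb R^N$ are unrestricted. The vector $\delta$ lies in a set $\Theta\subset\mathbb R^{M(p+1)}$, which may force some coordinates to be zero. Own lags are included by taking the identity as a candidate. Covariates, endogenous or not, are regarded as part of $\epsilon_t$, and their coefficients are not estimated.

Write

$$
A_\delta(z)=I-\sum_{j=0}^pW_j(\delta)z^j,\qquad C_{\delta\delta'}=A_{\delta'}A_\delta^{-1},\qquad f(z)=\sum_{\tau\in\mathbb Z}\mathbb E(\epsilon_t\epsilon_{t-\tau}^\top)z^\tau .
$$

For a trial value $a\in\Theta$, the residual is $u_t(a)=y_t-\sum_jW_j(a)y_{t-j}$. If $\delta$ is the true value, the autocovariance generating function of this residual is $C_{\delta a}fC_{\delta a}^*$, where $*$ is the adjoint on $|z|=1$.

### 2.2 Measuring long-range dependence

Unit $i$ is located at $s_i\in\mathbb R^D$, and $d_{ij}=\|s_i-s_j\|$. Several units may share a location. For $R>0$, the matrix $X^{>R}$ has entries $X_{ij}1\{d_{ij}>R\}$.

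We write $\|\cdot\|$ for Euclidean and operator norms. For a continuous matrix function $X(z)=\sum_\tau X_\tau z^\tau$ on the unit circle, put

$$
\|X\|=\sup_{|z|=1}\|X(z)\|,\qquad \|X\|_F^2=\sum_\tau\|X_\tau\|_F^2,\qquad \|X\|_{(2)}=\sum_\tau(1+|\tau|)^2\|X_\tau\|.
$$

A constant matrix is a series with one term. We call $X$ *causal* if $X_\tau=0$ for $\tau<0$. We call $f$ *$L$-regular* if it has real coefficients, is Hermitian with $f(z)\ge L^{-1}I$ on the circle, and satisfies $\|f\|_{(2)}\le L$.

Given an envelope $\psi:(0,\infty)\to[0,\infty)$, define

$$
\nu(X)=\sup_{R>0}\frac{\|X^{>R}\|_F}{\psi(R)+T^{-1/2}},\qquad \rho(\delta,\delta')=\nu(C_{\delta\delta'}). \tag{2.2}
$$

The seminorm $\nu$ vanishes on diagonal matrices and is unchanged by taking adjoints. It does not increase when lags are deleted, and $\nu(X)\le T^{1/2}\|X\|_F$. The function $\rho$ does not depend on the unknown error covariances. Since $C_{\delta\delta'}-I=(A_{\delta'}-A_\delta)A_\delta^{-1}$,

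$$
\rho(\delta,\delta+t(\delta'-\delta))=t\,\rho(\delta,\delta'),\qquad 0\le t\le1. \tag{2.3}
$$

### 2.3 Estimation by quadratic moments

Let $H=\lfloor T/4\rfloor$. With $u_t=u_t(a)$, define

$$
\widehat G(a)=\sum_{\tau=0}^{H-1}z^\tau\,\frac1H\sum_{t=2H+1}^{3H}(u_t-u_{t+H})(u_{t-\tau}-u_{t-\tau-H})^\top .
$$

The differences remove the fixed effects. If the residual has generating function $g$, then

$$
\mathbb E\widehat G(a)=\mathcal Gg:=\sum_{\tau=0}^{H-1}(g_\tau-2g_{\tau+H}+g_{\tau+2H})z^\tau,\qquad \nu(\mathcal Gg)\le4\nu(g). \tag{2.4}
$$

The estimator uses two constants $K_1$ and $\Lambda$, fixed in the proof of Theorem 2. At each level $m=0,1,\dots$, set $r=2^m$ and proceed as follows.

1. Take a maximal set $\mathcal N_m\subset\Theta$ with $\rho(a,b)>r$ for all distinct $a,b\in\mathcal N_m$, and order it. Let $\pi_m(\delta)$ be its first point $a$ with $\min\{\rho(\delta,a),\rho(a,\delta)\}\le r$.

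2. Call an ordered pair $(a,b)$ from $\mathcal N_m$ *tested* if $\Lambda r\le\rho(a,b)\le\Lambda^2r$. For each tested pair, choose a linear functional $\ell=\ell_{m,a,b}$ on real matrix polynomials of degree below $H$ such that
$$
|\ell(X)|\le\nu(X)\ \text{ for all }X,\qquad \ell\big(\mathcal G(C_{ab}hC_{ab}^*)\big)\ge6K_1r \tag{2.5}
$$
for every $K_1$-regular $h$ with $\nu(h)\le K_1r$.

3. Reject $b$ at level $m$ if $\ell_{m,a,b}(\widehat G(b))>5K_1r$ for some tested pair $(a,b)$.

Let $J(\delta)$ be the largest $m$ at which $\pi_m(\delta)$ is rejected, with $J(\delta)=-1$ if there is none. The estimator $\widehat\delta$ is a minimizer of $J$ over $\Theta$.

We prove that the functionals exist and that finitely many are needed. They do not depend on the data. Each one gives a quadratic moment in the residuals.

## 3 Theoretical Properties

### 3.1 Main assumptions

One letter $\kappa\ge2$ denotes the constants in the assumptions. Constants $K,c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\kappa,D,M,p$, and on $L$ where it appears. They do not depend on $N$, $T$, the locations, the candidates or $\psi$.

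**M1.** The set $\Theta$ is compact and convex, with $\|\delta\|\le\kappa$ on $\Theta$. Also $\|V_k\|\le\kappa$, and $\|A_\delta(z)^{-1}\|\le\kappa$ for all $\delta\in\Theta$ and $|z|\le1$.

**M2.** The eigenvalues of each $W_0(\delta)$ are less than 1, and one of the following holds.

(a) For some diagonal $S$ with $I\le S\le\kappa I$, the matrices $SW_0(\delta)S^{-1}$, $\delta\in\Theta$, are symmetric and commute.

(b) The matrices $W_0(\delta)$ are symmetric. For some $R_0>0$ with $\psi(R_0)\le\kappa T^{-1/2}$, every $X=W_0(\delta)-W_0(\delta')$ satisfies
$$
\|X-X^{>R_0}\|_F\le\eta\|X\|_F, \tag{3.1}
$$
where $\eta>0$ is a sufficiently small constant.

**M3.** The envelope $\psi$ is nonincreasing, and $\psi(R/2)\le\kappa\psi(R)$. The errors have mean zero and are second-order stationary. Their generating function $f$ is $\kappa$-regular, and $\|f^{>R}\|_F\le\psi(R)$ for all $R>0$.

**M4.** For every finite array of real matrices $P_{ts}$,
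$$
\operatorname{var}\Big(\sum_{t,s}\epsilon_t^\top P_{ts}\epsilon_s\Big)\le2\kappa^2\sum_{t,s}\|P_{ts}\|_F^2 .
$$

The bound on the inverse in M1 holds if $\sum_j\|W_j(\delta)\|\le1-1/\kappa$.

Assumption M2 concerns only the contemporaneous term. Case (a) covers one row-standardized symmetric nonnegative matrix with comparable row sums, any number of distance kernels on a periodic lattice, and $W_0=0$. Case (b) covers noncommuting networks whose links are mostly longer than the effective range of the errors.

Assumption M3 is a spatial version of the bandable classes of Bickel and Levina (2008). It imposes no spatial homogeneity and no separability between space and time. The choice $\psi=0$ gives clustered errors, with one cluster at each location. Note that M3 implies $\nu(f)\le1$.

Given M3, Assumption M4 holds for Gaussian errors. After enlarging $\kappa$, it also holds for linear processes in independent standardized variables with bounded fourth moments.

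### 3.2 Identification of the model

The pairs $(\delta,f)$ and $(\delta',C_{\delta\delta'}fC_{\delta\delta'}^*)$ give the same autocovariances of $y_t$. The question is whether both error structures can have short range.

**Theorem 1.** *Let M1, M2 and the conditions on $\psi$ in M3 hold. For all $\delta,\delta'\in\Theta$ and every $L$-regular $f$,*

$$
\rho(\delta,\delta')\lesssim\nu(f)+\nu(C_{\delta\delta'}fC_{\delta\delta'}^*).
$$

In particular, two parameters that are observationally equivalent under M3 satisfy $\rho(\delta,\delta')\le K$. The bound is global, so $\delta'$ need not be near $\delta$.

Symmetry cannot simply be dropped. If $p=0$, $f=I$ and the only candidate $V$ is antisymmetric, then $\delta$ and $-\delta$ both give $\operatorname{var}(y_t)=(I+\delta^2V^\top V)^{-1}$, however long the links of $V$ are.

### 3.3 Main results

Put $\lambda=\max_k\nu(V_k)$ and

$$
\chi=\sup_{\delta,\delta'\in\Theta}\frac{\lambda\|\delta-\delta'\|}{1+\rho(\delta,\delta')}.
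$$

For a sufficiently large constant $K_0$, we require

$$
T\ge K_0\log(2+\chi). \tag{3.2}
$$

Since $\chi\le2\kappa^2(NT)^{1/2}$, the condition $T\ge K\log N$ always suffices. If $\chi$ is bounded, a constant $T$ suffices.

**Theorem 2.** *Under M1–M4 and (3.2), the estimator $\widehat\delta$ is well defined, and for all $x>0$,*

$$
P\big(\rho(\delta,\widehat\delta)\ge x\big)\le Kx^{-2}.
$$

Thus $\{\delta:\rho(\delta,\widehat\delta)<(K/\alpha)^{1/2}\}$ has coverage at least $1-\alpha$, uniformly over the model. The next theorem shows that no procedure can resolve a smaller scale.

For a seminorm $\|\cdot\|_\circ$ on $\mathbb R^{M(p+1)}$, let

$$
\mathcal R_\circ=\inf_{\widetilde\delta}\ \sup\ \mathbb E\|\widetilde\delta-\delta\|_\circ .
$$

The infimum is over all estimators. The supremum is over $\delta\in\Theta$, all $\mu$, and all error laws satisfying M3 and M4.

**Theorem 3.** *(i) Let M1 and the conditions on $\psi$ hold. There is $c>0$ with the following property. If $\rho(\delta,\delta')\le c$ and $\|\delta-\delta'\|\le c$, then there are two Gaussian error laws satisfying M3 and M4 for which the distributions of the data under $\delta$ and $\delta'$ are within $1/2$ in total variation.*

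*(ii) If M2 and (3.2) also hold, then for every seminorm,*

$$
\mathcal R_\circ\asymp\omega_\circ:=\sup\{\|\delta-\delta'\|_\circ:\ \delta,\delta'\in\Theta,\ \rho(\delta,\delta')\le1\}.
$$

*The same estimator $\widehat\delta$ attains this order for all seminorms.*

We write $\mathcal R$ and $\omega$ for the Euclidean case. Selection of candidates follows from Markov's inequality. Thresholding $\widehat\delta$ at a level $t$ is sign consistent if $\omega/t\to0$ and every nonzero coefficient is at least $2t$ in absolute value.

## 4 Rates for Commonly Specified Matrices

In this section constants may also depend on the decay exponents and on $\varepsilon$.

### 4.1 One spatial weight matrix

Let $SWS^{-1}$ be symmetric with norm at most 1, where $S$ is as in M2(a). Consider

$$
A_\delta(z)=\phi(z)I-\theta(z)W,\qquad \phi(z)=1-\sum_{j=1}^p\phi_jz^j,\qquad \theta(z)=\sum_{j=0}^p\theta_jz^j .
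$$

Here $\delta$ collects the $\phi_j$ and the $\theta_j$. Let $\Theta$ be compact and convex with diameter at least $1/\kappa$, and let $\sum|\phi_j|+\sum|\theta_j|\le1-1/\kappa$ on $\Theta$.

**Theorem 4.** *In this setting, let the errors range over M3 and M4, and let $T\ge K$. Suppose that either $\phi\equiv1$ on $\Theta$, or $p=1$ and $|\theta_1+\phi_1\theta_0|\ge1/\kappa$ on $\Theta$. Then*

$$
\mathcal R\asymp\min\{1,1/\nu(W)\},
$$

*which is (1.1). Along any sequence of such designs, a uniformly consistent estimator exists if and only if $\nu(W)\to\infty$.*

In the second case, the own-lag coefficient is estimated within the same bound, although the errors have unknown serial correlation.

Now place the units in a square of side $\sqrt N$. Assume that they are at least $1/\kappa$ apart, and that each point of the square is within $\kappa$ of a unit. For $\gamma>2$, take

$$
\psi(R)=\sqrt N(1+R)^{1-\gamma},\qquad R_*=\min\{(NT)^{1/(2\gamma-2)},\sqrt N\}. \tag{4.1}
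$$

This envelope corresponds to error covariances of order $d^{-\gamma}$.

**Corollary 1.** *In Theorem 4, use these locations and this envelope, with $N\ge K$. Let $W$ be the row-standardization of the weights below, with zero diagonal. The minimax risk has the order shown.*

| Weights | Condition | Order of $\mathcal R$ |
|---|---|---|
| $1/d$ | $T\le N^{\gamma-2-\varepsilon}$ for a fixed $\varepsilon>0$ | $(T\log N)^{-1/2}$ |
| $1/d^2$ | $\gamma>2$ | $R_*^{2-\gamma}\log N$ |
| $1/d^\alpha$, $\alpha>2$ | $\gamma>\alpha$ | $R_*^{\alpha-\gamma}$ |
| $1/d^\alpha$, $\alpha>2$ | $\gamma\le\alpha$ | $1$ |

If $\gamma>3$, each of the specifications $1/d$, $1/d^2$ and $1/d^3$ is therefore consistently estimable with fixed $T\ge K$ and no instrument. In contrast, a contiguity matrix with links of bounded length has $\nu(W)\lesssim1$ under (4.1). It then admits no uniformly consistent estimator, however large $N$ and $T$ are.

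### 4.2 Several specified matrices

**Theorem 5.** *Let M1 and (3.2) hold, and let the errors range over M3 and M4.*

*(i) (Long ties.) Let the $V_k$ be symmetric. Suppose that (3.1) holds for every $X$ in their span, for some $R_0>0$ with $\psi(R_0)\le\kappa T^{-1/2}$. Suppose that $\Theta$ contains a ball of radius $1/\kappa$, and that $\sum_j\|W_j(\delta)\|\le1-1/\kappa$ on $\Theta$. Then*

$$
\mathcal R\asymp\min\{1,\,T^{-1/2}\sigma^{-1}\},\qquad \sigma=\min_{\|a\|=1}\Big\|\sum_ka_kV_k\Big\|_F .
$$

*This is also the minimax order when the errors are known to be independent standard normal.*

*(ii) (Time-lagged effects only.) Let $p=1$ and $W_0=0$, with no symmetry imposed on the $V_k$. Suppose that $\Theta$ contains all lag-one coefficient vectors of norm at most $1/\kappa$. Then*

$$
\mathcal R\asymp\min\Big\{1,\ 1\Big/\min_{\|a\|=1}\nu\Big(\sum_ka_kV_k\Big)\Big\}.
$$

*(iii) (Several distance exponents.) Let the units form an $n\times n$ periodic lattice, so that $N=n^2$. Let $V_k$ be the row-standardization of $d^{-\alpha_k}$, with zero diagonal and periodic distance $d$. Suppose that $2<\alpha_1<\dots<\alpha_M<\min\{4,\gamma\}$. Take the envelope (4.1) and $\Theta=\{\sum_{j,k}|\delta_{jk}|\le1-1/\kappa\}$. Then*

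$$
\mathcal R\asymp R_*^{\alpha_M-\gamma}.
$$

In (iii), each lattice coordinate is placed on a circle of circumference $n$. This gives locations in $\mathbb R^4$ whose distances are within a factor $\pi/2$ of the periodic ones.

Part (i) says that with long ties, the lack of instruments and of an error model costs only a constant factor. Part (iii) says that all $M(p+1)$ coefficients on several powers of distance can be recovered from the outcomes alone.

## 5 Scope of the Results

The estimator uses $\psi$ and $\kappa$. Its constants are not calibrated for practice, and we prove no limiting distribution. Assumption M3 excludes strong common factors. For errors with exponential decay or a known finite range, our upper bounds apply through a polynomial envelope but need not be sharp.

Assumption M2 does not cover general directed contemporaneous weights. It also does not generally cover several short-range contemporaneous kernels on irregular locations, such as the full six-matrix specification in Lam and Qian's application.

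## References

Bhatia, R. (2007). *Positive Definite Matrices*. Princeton University Press.

Bhattacharjee, A. and Jensen-Butler, C. (2013). Estimation of the spatial weights matrix under structural constraints. *Regional Science and Urban Economics*, 43:617–634.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Annals of Statistics*, 36:199–227.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 42:273–325.

Cen, Z., Chen, Y. and Lam, C. (2024). Inference on dynamic spatial autoregressive models with change point detection. arXiv:2411.18773.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics*, 92:1–45.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667.

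Dou, B., Parrella, M. L. and Yao, Q. (2016). Generalized Yule–Walker estimation for spatio-temporal models with unknown diagonal coefficients. *Journal of Econometrics*, 194:369–382.

Gibbons, S. and Overman, H. G. (2012). Mostly pointless spatial econometrics? *Journal of Regional Science*, 52:172–191.

Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *Journal of Time Series Analysis*, 18:49–60.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica*, 76:643–660.

Gröchenig, K. and Klotz, A. (2013). Norm-controlled inversion in smooth Banach algebras, I. *Journal of the London Mathematical Society*, 88:49–64.

Gupta, A., Qu, X. and Zhang, J. (2026). Semi-nonparametric estimation of spatial dynamic panel data models with nonparametric spatial weights. arXiv:2606.24266.

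Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Annales de l'IHP, Analyse Non Linéaire*, 7:461–476.

Kelejian, H. H. and Prucha, I. R. (2007). HAC estimation in a spatial framework. *Journal of Econometrics*, 140:131–154.

Krishtal, I., Strohmer, T. and Wertz, T. (2015). Localization of matrix factorizations. *Foundations of Computational Mathematics*, 15:931–951.

Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica*, 88:2109–2146.

Lam, C. and Qian, C. Spatial lag model with time-lagged effects and spatial weight matrix estimation. Manuscript, London School of Economics.

Lam, C. and Souza, P. C. L. (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business and Economic Statistics*, 38:693–710.

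Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72:1899–1925.

Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. *Journal of Econometrics*, 157:34–52.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies*, 60:531–542.

Rose, C. D. (2017). Identification of peer effects through social networks using variance restrictions. *Econometrics Journal*, 20:S47–S60.

## 6 Appendix

### 6.1 Technical lemmas

The conditions on $\psi$ in M3 are assumed throughout. Parseval's identity gives $\|XY\|_F\le\|X\|\|Y\|_F$ and $\|XY\|_F\le\|X\|_F\|Y\|$. The norm $\|\cdot\|_{(2)}$ is submultiplicative.

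**Lemma 1.** *(i) For each $R>0$ there is a map $B_R$ that sets a fixed symmetric pattern of entries to zero. It deletes all entries with $d_{ij}>R$, keeps all with $d_{ij}\le R/(2\sqrt D)$, and satisfies $\|B_RX\|\le3^D\|X\|$.*

*(ii) $\nu(XY)\lesssim\nu(X)\|Y\|+\|X\|\nu(Y)$.*

*(iii) If $\|X\|,\|X^{-1}\|\le L$, then $\nu(X^{-1})\lesssim\nu(X)$. If $X$ is also Hermitian positive definite, then $\nu(X^{\pm1/2})\lesssim\nu(X)$.*

*Proof.* (i) Partition $\mathbb R^D$ into half-open cubes of side $R/(2\sqrt D)$, indexed by $q\in\mathbb Z^D$. Let $P_q$ be the coordinate projection on the units in cube $q$, and put

$$
B_RX=\sum_{e\in\{-1,0,1\}^D}\sum_qP_{q+e}XP_q .
$$

For fixed $e$, the summands have orthogonal domains and orthogonal ranges, so the inner sum has norm at most $\|X\|$. An entry is kept exactly when its two cubes are equal or adjacent. This gives the claims about distances.

(ii) With $B=B_{R/2}$,

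$$
XY=(BX)(BY)+(X-BX)Y+(BX)(Y-BY).
$$

The first term has no entries beyond distance $R$. Hence, with $R'=R/(4\sqrt D)$,

$$
\|(XY)^{>R}\|_F\le\|X^{>R'}\|_F\|Y\|+3^D\|X\|\|Y^{>R'}\|_F .
$$

Now use $\psi(R')\lesssim\psi(R)$.

(iii) First let $X$ be positive definite. Put $Y=I-X/(2L)$, so that $\|Y\|\le q:=1-1/(2L^2)$. Let $b_j=\max_{1\le n\le2^j}\nu(Y^n)/q^{n-1}$. Splitting a power into two factors and using (ii) gives $b_j\le Kb_{j-1}$. Thus

$$
\nu(Y^n)\lesssim n^Kq^{n-1}\nu(X).
$$

Summing the binomial series for $(I-Y)^a$, with $a=-1,\pm1/2$, proves the claim. For general $X$, use $X^{-1}=X^*(XX^*)^{-1}$ and (ii). $\square$

**Lemma 2.** *Let $f$ be $L$-regular. There are a causal $\Phi$, with causal inverse and constant term $I$, and a real positive definite matrix $\Sigma$, such that $\Phi f\Phi^*=\Sigma$. They satisfy*

$$
\|\Phi^{\pm1}\|+\|\Sigma^{\pm1}\|\lesssim1,\qquad \nu(\Phi)+\nu(\Sigma)\lesssim\nu(f).
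$$

*Proof.* Let $\mathbf F$ be the block Toeplitz operator with blocks $f_{k-j}$, for $j,k\ge0$. Its spectrum lies in $[1/L,L]$. Let $(Q_0,Q_1,\dots)$ be the first block row of $\mathbf F^{-1}$, and put $Q(z)=\sum_kQ_kz^k$. The matrix $Q_0$ is symmetric, with spectrum in $[1/L,L]$.

The operator $\mathbf F(\vartheta)$ with blocks $e^{i(k-j)\vartheta}f_{k-j}$ is a unitary conjugate of $\mathbf F$. Its first two derivatives in $\vartheta$ have norm at most $L$. Hence $\mathbf F(\vartheta)^{-1}$ has a bounded second derivative. Its $(0,k)$ block is $e^{ik\vartheta}Q_k$, so

$$
\|Q_k\|\lesssim(1+k)^{-2}. \tag{6.1}
$$

By the definition of the $Q_k$, the product $Qf$ equals $I$ plus strictly negative powers of $z$. Therefore $QfQ^*$ has no positive powers. Being Hermitian, it is constant, and it equals $Q_0$. It follows that $Q^{-1}=(Qf)^*Q_0^{-1}$ is causal and bounded. Take $\Phi=Q_0^{-1}Q$ and $\Sigma=Q_0^{-1}$.

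To bound $\nu(\Phi)$, apply this construction to $I+s(f-I)$ for $0\le s\le1$. Denote the results by $\Phi_s$ and $\Sigma_s$. The argument for (6.1) also applies to each derivative in $s$ of the inverse Toeplitz operator. So $s\mapsto\Phi_s$ is continuously differentiable in the norm $\sum_\tau\|X_\tau\|$.

Put $Z=\dot\Phi_s\Phi_s^{-1}$, which has only strictly positive powers. Differentiating the factorization gives

$$
Z\Sigma_s+\Sigma_sZ^*+\Phi_s(f-I)\Phi_s^*=\dot\Sigma_s .
$$

Let $[\cdot]_+$ keep the strictly positive powers. Then

$$
\dot\Phi_s=-[\Phi_s(f-I)\Phi_s^*]_+\,\Sigma_s^{-1}\Phi_s .
$$

The operation $[\cdot]_+$ increases neither $\nu(X)$ nor $\sum_\tau\|X_\tau\|$. By (6.1), each factor on the right is bounded. Lemma 1 gives first $\nu(\Sigma_s^{\pm1})\lesssim\nu(\Phi_s)+\nu(f)$, and then

$$
\nu(\dot\Phi_s)\lesssim\nu(\Phi_s)+\nu(f).
$$

At $s=0$ the factor is $I$, and $\nu(I)=0$. Gronwall's inequality completes the proof. $\square$

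**Lemma 3.** *Let M1 hold, and write $C=C_{\delta\delta'}$.*

*(i) Both $C$ and $C^{-1}=C_{\delta'\delta}$ are causal. Moreover,*
$$
\|C-I\|_{(2)}\lesssim\|\delta-\delta'\|,\qquad \nu(C_\tau)\lesssim e^{-c\tau}\lambda\|\delta-\delta'\|.
$$

*(ii) $\rho(\delta',\delta)\lesssim\rho(\delta,\delta')$, and $\rho(\delta,\delta'')\lesssim\rho(\delta,\delta')+\rho(\delta',\delta'')$.*

*(iii) Let $r>0$. Suppose that all points $b$ of a subset of $\Theta$ satisfy $\rho(\delta,b)\le Lr$, and that distinct points satisfy $\rho(b,b')>r$. Then the subset has at most $K$ points.*

*Proof.* (i) The polynomial $A_\delta$ has a bounded derivative on $|z|\le2$. So $\|A_\delta(z)^{-1}\|\le2\kappa$ on a disc $|z|\le1+c$. At each point of this disc, apply Lemma 1 to the constant matrix

$$
C(z)-I=(A_{\delta'}(z)-A_\delta(z))A_\delta(z)^{-1}.
$$

This gives $\|C(z)-I\|\lesssim\|\delta-\delta'\|$ and $\nu(C(z))\lesssim\lambda\|\delta-\delta'\|$. Cauchy's formula gives the bounds on the coefficients.

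(ii) Apply Lemma 1 to $C^{-1}$ and to $C_{\delta\delta''}=C_{\delta'\delta''}C_{\delta\delta'}$.

(iii) Define a norm on $\mathbb R^{M(p+1)}$ by

$$
n(v)=\nu\big((I-A_v)A_\delta^{-1}\big)+r\|v\|.
$$

Each point satisfies $n(b-\delta)\lesssim r$. Also,

$$
C_{bb'}-I=(A_{b'}-A_b)A_\delta^{-1}\,C_{b\delta},\qquad \nu(C_{b\delta})\lesssim r .
$$

Lemma 1 gives $r<\rho(b,b')\lesssim n(b'-b)$. A volume comparison bounds the number of points. $\square$

### 6.2 Proof of theorems

**Proof of Theorem 1.** Put $C=C_{\delta\delta'}$ and $g=CfC^*$. By Lemma 3, $g$ is $K$-regular. Lemma 2 gives factorizations $\Phi f\Phi^*=\Sigma$ and $\Phi'g\Phi'^*=\Sigma'$.

The function $U=\Phi'C\Phi^{-1}$ is causal, has a causal inverse, and satisfies $U\Sigma=\Sigma'(U^{-1})^*$. The left side has no negative powers and the right side has no positive powers. So $U$ equals its constant term, which is $C_0=A_{\delta'}(0)A_\delta(0)^{-1}$. Therefore

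$$
C=\Phi'^{-1}C_0\Phi,\qquad C_0\Sigma C_0^\top=\Sigma'. \tag{6.2}
$$

By Lemmas 1 and 2, it remains to prove that

$$
\nu(C_0)\lesssim\nu(\Sigma)+\nu(\Sigma'). \tag{6.3}
$$

*Case M2(a).* The matrix $P=SC_0S^{-1}$ is a product of commuting positive definite matrices, so it is symmetric positive definite. Put $\Omega=S\Sigma S$ and $\Omega'=S\Sigma'S$. Then $P\Omega P=\Omega'$. By uniqueness of the positive square root,

$$
P=\Omega^{-1/2}\big(\Omega^{1/2}\Omega'\Omega^{1/2}\big)^{1/2}\Omega^{-1/2}.
$$

Lemma 1 gives $\nu(P)\lesssim\nu(\Omega)+\nu(\Omega')$. Multiplication by $S^{\pm1}$ changes each entry by a bounded factor, and (6.3) follows.

*Case M2(b).* Write $A=A_\delta(0)$, $A'=A_{\delta'}(0)$ and $X=A-A'$. The matrices $A$ and $A'$ are positive definite, with eigenvalues of order 1. By (6.2), $A\Sigma^{-1}A=A'\Sigma'^{-1}A'$. Multiplying by $A'^{-1}$ on the left and $A^{-1}$ on the right yields

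$$
A'^{-1}X\Sigma^{-1}+\Sigma'^{-1}XA^{-1}=\Sigma'^{-1}-\Sigma^{-1}=:E .
$$

Hence $\|E\|_F\le K\|X\|_F$. For positive definite $P_1$ and $P_2$,

$$
\operatorname{tr}(XP_1XP_2)\ge\lambda_{\min}(P_1)\lambda_{\min}(P_2)\|X\|_F^2 .
$$

Splitting the entries at distance $R_0$, we obtain

$$
c\|X\|_F^2\le\operatorname{tr}(XE)\le K\eta\|X\|_F^2+\|X\|_F\|E^{>R_0}\|_F .
$$

For $\eta\le c/(2K)$, this gives $\|X\|_F\lesssim T^{-1/2}\nu(E)$. Since $C_0=I-XA^{-1}$,

$$
\nu(C_0)\lesssim T^{1/2}\|X\|_F\lesssim\nu(E)\lesssim\nu(\Sigma)+\nu(\Sigma').\qquad\square
$$

Two further lemmas carry this result to a finite panel with fixed effects.

**Lemma 4.** *Let M1, M2 and (3.2) hold. For $L$-regular $f$ and $g=C_{\delta\delta'}fC_{\delta\delta'}^*$,*

$$
\rho(\delta,\delta')\lesssim\nu(\mathcal Gg)+\nu(f)+1 .
$$

*Proof.* Write $C=C_{\delta\delta'}$ and $\rho=\nu(C)$. Let $g^{[H]}$ keep the lags $|\tau|\ge H$. By (2.4) and $g_{-\tau}=g_\tau^\top$,

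$$
\nu(g)\le2\nu(\mathcal Gg)+7\nu(g^{[H]}).
$$

Let $h=\lfloor H/2\rfloor$. Split $C=C^\flat+C^\sharp$ and $f=f^\flat+f^\sharp$, where the first parts keep the lags $|\tau|<h$. Then $\|C^\sharp\|+\|f^\sharp\|\lesssim h^{-2}$. The product $C^\flat f^\flat C^{\flat*}$ has no lags with $|\tau|\ge H$. Hence, by Lemma 1,

$$
\nu(g^{[H]})\le\nu\big(C^\sharp fC^*+C^\flat f^\sharp C^*+C^\flat f^\flat C^{\sharp*}\big)\lesssim\nu(C^\sharp)+\nu(f)+h^{-2}\rho .
$$

Lemma 3 gives $\nu(C^\sharp)\lesssim e^{-ch}\chi(1+\rho)$. Combining these bounds with Theorem 1,

$$
\rho\le K\big\{\nu(\mathcal Gg)+\nu(f)+(h^{-2}+e^{-ch}\chi)(1+\rho)\big\}.
$$

For $T\ge16$ we have $h\ge T/16$. If $K_0$ is large, (3.2) therefore gives $K(h^{-2}+e^{-ch}\chi)\le1/2$. Moving $\rho/2$ to the left proves the lemma. $\square$

**Lemma 5.** *Let M1, M3 and M4 hold, with $T\ge4$. If $\ell$ is linear and $|\ell|\le\nu$, then $\operatorname{var}\ell(\widehat G(a))\lesssim1$ for every $a\in\Theta$.*

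*Proof.* Write $\ell(X)=\sum_{\tau<H}\operatorname{tr}(P_\tau^\top X_\tau)$. Since $\nu(X)\le T^{1/2}\|X\|_F$, we have $\sum_\tau\|P_\tau\|_F^2\le T$. The statistic $\ell(\widehat G(a))$ is a sum of four quadratic forms in the centered residuals. Each has a coefficient array with squared Frobenius norm at most $T/H\le8$.

The centered residual is $\sum_{j\ge0}C_j\epsilon_{t-j}$, with $C=C_{\delta a}$. Truncate this sum at a finite lag. The forms become finite quadratic forms in the errors, and their Frobenius norms grow by at most the factor $(\sum_j\|C_j\|)^2\lesssim1$. Assumption M4 bounds their variances. As the truncation is removed, the forms converge in $L^1$. Fatou's lemma along a subsequence preserves the bound. $\square$

**Proof of Theorem 2.**

*Step 1: the construction is well defined.* By Lemma 3, $\rho$ is bounded on $\Theta^2$ and each net is finite. Only finitely many levels have tested pairs. The maps $\pi_m$ at these levels split $\Theta$ into finitely many cells, on each of which $J$ is constant. So a measurable minimizer exists.

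Let $\delta$ be the true value and put $a_m=\pi_m(\delta)$. Then $\rho(\delta,a_m)\lesssim2^m$. By Lemmas 1 and 3 and $\nu(f)\le1$, we can fix $K_1\ge1$ so that

$$
g^{(m)}:=C_{\delta a_m}fC_{\delta a_m}^*\ \text{ is $K_1$-regular},\qquad \nu(g^{(m)})\le K_12^m. \tag{6.4}
$$

This choice does not involve M2. We then fix $\eta$ and $K_0$ so that Theorem 1 and Lemma 4 hold with $L=K_1$.

For a tested pair $(a,b)$ at level $m$, with $r=2^m$, consider the nonempty convex set

$$
\mathcal K=\{\mathcal G(C_{ab}hC_{ab}^*):\ h\text{ is $K_1$-regular},\ \nu(h)\le K_1r\}.
$$

By Lemma 4, each of its elements has $\nu\ge c\Lambda r-K_1r-1$. This is at least $6K_1r$ if $\Lambda$ is large. So $\mathcal K$ is disjoint from the open convex symmetric set $\{\nu<6K_1r\}$. The separation theorem gives a linear $\ell$ with $\ell<6K_1r$ on that set and $\ell\ge6K_1r$ on $\mathcal K$. Homogeneity and symmetry imply $|\ell|\le\nu$. This proves (2.5).

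*Step 2: one level.* Let $\mathcal E_m$ be the event that, for every tested pair at level $m$ containing $a_m$, the statistic is within less than $K_12^m$ of its mean. By Lemma 3, the number of such pairs is bounded. Lemma 5 and Chebyshev's inequality give $P(\mathcal E_m^c)\lesssim4^{-m}$.

For a tested pair $(a,a_m)$, the mean is $\ell(\mathcal Gg^{(m)})\le4K_12^m$, by (2.4) and (6.4). For a tested pair $(a_m,b)$, the residual at $b$ has generating function $C_{a_mb}g^{(m)}C_{a_mb}^*$. Its statistic has mean at least $6K_12^m$, by (2.5). Thus, on $\mathcal E_m$, the point $a_m$ is not rejected, while every $b$ with $(a_m,b)$ tested is rejected.

*Step 3: all levels.* Fix an integer $k\ge0$. The event $\bigcap_{m\ge k}\mathcal E_m$ has probability at least $1-K4^{-k}$. On this event, $J(\delta)<k$.

Take any $\delta'$ with $\rho(\delta,\delta')\ge\Lambda^{3/2}2^k$. Choose $m\ge k$ so that, with $r=2^m$,

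$$
\Lambda^{3/2}r\le\rho(\delta,\delta')<2\Lambda^{3/2}r .
$$

For $b=\pi_m(\delta')$, Lemma 3(ii) gives

$$
(c\Lambda^{3/2}-K)r\le\rho(a_m,b)\le K(\Lambda^{3/2}+1)r,
$$

with constants free of $\Lambda$. If $\Lambda$ is large, the pair $(a_m,b)$ is tested. Hence $J(\delta')\ge m\ge k$, and $\delta'$ does not minimize $J$. We conclude that

$$
P\big(\rho(\delta,\widehat\delta)\ge\Lambda^{3/2}2^k\big)\lesssim4^{-k},
$$

which implies the theorem. $\square$

**Proof of Theorem 3.** (i) Take $\mu=0$. Under $\delta$, use independent standard normal errors. Put $g=C_{\delta\delta'}C_{\delta\delta'}^*$. Lemmas 1 and 3 give $\|g-I\|_{(2)}\le Kc$ and $\nu(g)\le Kc$. We take $c$ small enough that $\nu(g)\le1/2$, and construct a generating function $f'$ satisfying M3 with

$$
\|g-f'\|_F\le KcT^{-1/2}. \tag{6.5}
$$

If $\psi(R)>T^{-1/2}$ for all $R$, take $f'=g$. Then $\|f'^{>R}\|_F\le2\nu(g)\psi(R)\le\psi(R)$.

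Otherwise, let $R_1=\inf\{R>0:\psi(R)\le T^{-1/2}\}$. If $R_1>0$, put $f'=B_{R_1}g$. Its tails vanish for $R\ge R_1$, and they are at most $2\nu(g)\psi(R)\le\psi(R)$ for $R<R_1$. If $R_1=0$, replace it by a positive number smaller than every positive $d_{ij}$, and again put $f'=B_{R_1}g$. All tails then vanish. In both cases $\psi(2R_1)\le T^{-1/2}$, so

$$
\|g-f'\|_F\le\nu(g)\big\{\psi\big(R_1/(2\sqrt D)\big)+T^{-1/2}\big\}\lesssim\nu(g)T^{-1/2}.
$$

This proves (6.5). In every case, $f'$ is Hermitian with real coefficients, and $\|f'-I\|_{(2)}\le3^DKc\le1/2$ for small $c$. So $f'$ is $\kappa$-regular. Under $\delta'$, use Gaussian errors with generating function $f'$.

The generating functions of $y_t$ in the two models are $A_{\delta'}^{-1}g(A_{\delta'}^{-1})^*$ and $A_{\delta'}^{-1}f'(A_{\delta'}^{-1})^*$. The covariance matrices $\Omega$ and $\Omega'$ of the sample therefore have eigenvalues of order 1, and

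$$
\|\Omega-\Omega'\|_F^2\lesssim(T+p)\|g-f'\|_F^2\lesssim c^2 .
$$

The Kullback–Leibler divergence is $\frac12\sum_i(x_i-1-\log x_i)$, where the $x_i$ are the eigenvalues of $\Omega'^{-1/2}\Omega\Omega'^{-1/2}$. It is at most $K\|\Omega-\Omega'\|_F^2$. Pinsker's inequality proves (i) for small $c$.

(ii) By (2.3) and convexity of $\Theta$,

$$
\|\widehat\delta-\delta\|_\circ\le\omega_\circ\max\{1,\rho(\delta,\widehat\delta)\}.
$$

Theorem 2 bounds the expectation by $K\omega_\circ$.

Conversely, take $\delta,\delta'$ with $\rho(\delta,\delta')\le1$. Put $\delta''=\delta+t(\delta'-\delta)$, where $t=c/(2\kappa)$ and $c\le1$ is the constant in (i). Part (i) applies to $\delta$ and $\delta''$. Le Cam's two-point bound gives $\mathcal R_\circ\ge t\|\delta-\delta'\|_\circ/4$. Take the supremum over such pairs. $\square$

**Proof of Theorem 4.** Assumption M2(a) holds, and M1 holds with $\kappa^2$ in place of $\kappa$. Write $A_{\delta'}=\phi'I-\theta'W$, and put $q=\phi'\theta-\phi\theta'$ and $Z=WA_\delta^{-1}$. Direct calculation gives

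$$
C_{\delta\delta'}=\frac{\phi'}{\phi}I+X,\qquad X=\frac q\phi Z .
$$

Let $\|q\|$ be the Euclidean norm of the coefficients of $q$. On the unit disc, $|\phi|\asymp1$. Parseval's identity and Lemma 1 give

$$
\rho(\delta,\delta')=\nu(X)\lesssim\|q\|\nu(Z)\lesssim\|q\|\nu(W).
$$

For the reverse bound, note that $q$ has degree at most $2p$. So there is $z_0$ with $|z_0|=1/2$ and $|q(z_0)|\gtrsim\|q\|$. Since $X$ is causal,

$$
\nu(X(z_0))\le\sum_{\tau\ge0}2^{-\tau}\nu(X_\tau)\le2\nu(X).
$$

At $z_0$, the matrix $I+\theta Z=\phi A_\delta^{-1}$ is bounded and has a bounded inverse. Also $W=\phi Z(I+\theta Z)^{-1}$. Lemma 1 gives $\nu(W)\lesssim\nu(Z(z_0))$. Therefore

$$
\rho(\delta,\delta')\asymp\|q\|\,\nu(W).
$$

If $\phi=\phi'=1$, then $\|q\|=\|\delta-\delta'\|$. In the second case, let $(a,b_0,b_1)$ be the increments of $(\phi_1,\theta_0,\theta_1)$ from $\delta$ to $\delta'$. Then

$$
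-q(z)=b_0+(a\theta_0+b_1-\phi_1b_0)z+(a\theta_1-\phi_1b_1)z^2 .
$$

This linear map has bounded entries and determinant $\pm(\theta_1+\phi_1\theta_0)$. So again $\|q\|\asymp\|\delta-\delta'\|$.

In both cases $\chi\lesssim1$, and (3.2) holds for $T\ge K$. Convexity and the bound on the diameter of $\Theta$ give $\omega\asymp\min\{1,1/\nu(W)\}$. Apply Theorem 3. $\square$

**Proof of Corollary 1.** Put $n=\sqrt N$. By counting units in annuli, all row sums of $(d_{ij}^{-\alpha})_{i\ne j}$ have a common order $m_\alpha$. This order is $n$ for $\alpha=1$, $\log N$ for $\alpha=2$, and $1$ for $\alpha>2$. Taking $S$ proportional to the square roots of the row sums makes $SWS^{-1}$ symmetric with norm 1.

The tail $W^{>R}$ vanishes for $R\ge\sqrt2n$. For smaller $R$, the same counting gives

$$
\|W^{>R}\|_F^2\lesssim\frac N{m_\alpha^2}\int_{1+R}^{4n}x^{1-2\alpha}\,dx,
$$

with a matching lower bound for $R\le cn$. For $\alpha\ge2$, it follows that

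$$
\nu(W)\asymp\frac1{m_\alpha}\sup_{1\le R\le n}\frac{R^{1-\alpha}}{R^{1-\gamma}+(NT)^{-1/2}}\asymp\frac{R_*^{\max\{\gamma-\alpha,0\}}}{m_\alpha}. \tag{6.6}
$$

For $\alpha=1$, we have $\nu(W)\le T^{1/2}\|W\|_F\lesssim(T\log N)^{1/2}$. For the reverse bound, take $R=(NT)^{1/(2\gamma-2)}$. Then $\psi(R)\le T^{-1/2}$, and the condition on $T$ gives $R\le n^{1-\varepsilon/(\gamma-1)}$. So $\|W^{>R}\|_F^2\gtrsim\log N$. Apply Theorem 4. $\square$

**Proof of Theorem 5.** Assumption M2(b) holds in (i), and M2(a) holds in (ii) and (iii). By Theorem 3, it suffices to evaluate $\omega$. Write $C=C_{\delta\delta'}$ and $\rho=\rho(\delta,\delta')$.

(i) Put $X=A_{\delta'}-A_\delta$ and $E=C-I=XA_\delta^{-1}$. On the circle, $A_\delta$ has norm at most 2 and Hermitian part at least $I/\kappa$. So the Hermitian part of $A_\delta^{-1}$ is at least $I/(4\kappa)$. Using the inner product of $\|\cdot\|_F$ and splitting at $R_0$,

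$$
\frac{\|X\|_F^2}{4\kappa}\le\langle X,E\rangle\le\eta\kappa\|X\|_F^2+\|X\|_F\|E^{>R_0}\|_F .
$$

For small $\eta$, this gives $\rho\gtrsim T^{1/2}\|X\|_F$. Also $\rho\le T^{1/2}\|E\|_F\le\kappa T^{1/2}\|X\|_F$. Since

$$
\|X\|_F^2=\sum_j\Big\|\sum_k(\delta_{jk}-\delta'_{jk})V_k\Big\|_F^2,
$$

the stated order of $\omega$ follows.

With independent standard normal errors under both parameters, the calculation in the proof of Theorem 3 bounds the divergence by $KT\|X\|_F^2$. So the same lower bound holds in that submodel.

(ii) The coefficient of $z$ in $C$ is $W_1(\delta)-W_1(\delta')$. Hence $\rho\ge\nu(W_1(\delta)-W_1(\delta'))$, with equality when $\delta=0$. This gives both bounds on $\omega$.

(iii) The calculation (6.6) applies on the periodic lattice and gives $\nu(V_M)\asymp R_*^{\gamma-\alpha_M}$. Taking $\delta=0$ and varying only $\delta'_{0M}$ shows that $\omega\gtrsim R_*^{\alpha_M-\gamma}$. For the upper bound we may assume that $R_*$ exceeds a large constant, since $\Theta$ is bounded.

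The matrices are circulant. At frequency $\xi\in(2\pi/n)\mathbb Z^2$, the eigenvalue of $V_k$ is $1-v_k(\xi)$, where

$$
v_k(\xi)=\frac{\sum_x|x|^{-\alpha_k}(1-\cos\xi\cdot x)}{\sum_x|x|^{-\alpha_k}}.
$$

The sums are over nonzero integer points of $(-n/2,n/2]^2$. As $|\xi|\to0$ and $n|\xi|\to\infty$,

$$
v_k(\xi)=(b_k+o(1))|\xi|^{\alpha_k-2},\qquad b_k>0. \tag{6.7}
$$

Indeed, the denominator converges to a positive limit. After division by $|\xi|^{\alpha_k-2}$, the numerator is a Riemann sum for $\int_{\mathbb R^2}|u|^{-\alpha_k}(1-\cos u_1)\,du$, on a rotated grid of mesh $|\xi|$. The integrand is dominated by $2\min\{|u|^{2-\alpha_k},|u|^{-\alpha_k}\}$, which is radially decreasing and integrable.

Put $\theta_k(z)=\sum_j\delta_{jk}z^j$, $a=1-\sum_k\theta_k$ and $c_k=\theta_k/a$, with primes for $\delta'$. On the circle, $|a|\asymp|a'|\asymp1$. The eigenvalue of $C(z)$ at $\xi$ is

$$
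\widehat C(\xi,z)=\frac{a'}a\Big\{1+\frac{\sum_k(c'_k-c_k)v_k(\xi)}{1+\sum_kc_kv_k(\xi)}\Big\}. \tag{6.8}
$$

For a large constant $K_2$, let $h$ be the smallest multiple of $2\pi/n$ that is at least $K_2/R_*$. Then $nh\ge K_2$, while $h\asymp1/R_*$ is small. Fix an integer $s>\gamma$, and let $\nabla$ be the difference in $\xi_1$ with step $h$. Parseval's identity and a dyadic decomposition of the distances give

$$
\begin{aligned}
\mathcal I:=\frac1{2\pi}\int_0^{2\pi}\sum_\xi|\nabla^s\widehat C(\xi,e^{i\vartheta})|^2\,d\vartheta
&\lesssim\sum_{\tau,i,j}\min\{1,hd_{ij}\}^{2s}(C_\tau)_{ij}^2\\
&\lesssim\sum_{l\ge0}4^{-sl}\|C^{>2^{-l}/h}\|_F^2\lesssim\rho^2Nh^{2\gamma-2}.
\end{aligned}\tag{6.9}
$$

The sum in $\xi$ is over the $N$ distinct frequencies. The last step uses $s>\gamma$ and $T^{-1}\le NR_*^{2-2\gamma}$.

For a lower bound on $\mathcal I$, keep only the frequencies $\xi=h\zeta$ with $\zeta\in[1,2]^2$. Their number is of order $Nh^2$. Let $F_k(\zeta)$ be the $s$th unit difference of $|\zeta|^{\alpha_k-2}$ in $\zeta_1$. By (6.7) and (6.8), uniformly in $z$ and $\zeta$,

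$$
\nabla^s\widehat C(h\zeta,z)=\frac{a'}a\sum_k(c'_k-c_k)h^{\alpha_k-2}\{b_kF_k(\zeta)+o(1)\}.
$$

The $F_k$ are linearly independent on $[1,2]^2$. To see this, note that they are real analytic on the positive quadrant, and that as $t\to\infty$,

$$
F_k(t\zeta)=t^{\alpha_k-2-s}\big\{\partial_1^s|\zeta|^{\alpha_k-2}+o(1)\big\}.
$$

None of these derivatives vanishes identically, because $|\zeta|^{\alpha_k-2}$ is not a polynomial in $\zeta_1$. So the $F_k$ have distinct orders along a generic ray.

Their Gram matrix over the grid of values of $\zeta$ converges to a positive definite matrix as $nh\to\infty$. Taking first $K_2$ and then $R_*$ large, we obtain

$$
\mathcal I\gtrsim Nh^2\sum_kh^{2\alpha_k-4}\|c'_k-c_k\|_{L^2}^2 .
$$

Comparison with (6.9) gives $\|c'_k-c_k\|_{L^2}\lesssim\rho\,h^{\gamma-\alpha_k}$ for each $k$.

Finally, $\theta_k=c_k/(1+\sum_lc_l)$, and the denominator equals $1/a$, whose modulus is of order 1. Hence

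$$
\|\delta-\delta'\|\lesssim\max_k\|c'_k-c_k\|_{L^2}\lesssim\rho\,R_*^{\alpha_M-\gamma}.
$$

This gives the upper bound on $\omega$ and completes the proof. $\square$
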